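# Gradient Noise as a Regulariser in Diffusion Models: Generalisation at All Training Times and a Sharp Memorisation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficiently large diffusion model memorises its training set if the denoising loss is minimised. Statistical guarantees usually avoid this by restricting the model, penalising it, or stopping training early. We prove that the noise in the stochastic gradient can replace all three. For networks that combine arbitrarily many fixed features through trainable multiplicative gates, multi-pass SGD on the unregularised loss satisfies an $\ell_1$ oracle inequality, simultaneously at all iterations after a burn-in. The penalty is the ratio $\lambda$ of learning rate to batch size. With Fourier features and $N$ examples, we find a transition at $\lambda\approx N^{-1/2}$, sharp up to logarithms. Just above it, the generated distribution attains the near-minimax rate for Hölder densities of every smoothness $s\le d/2$, and keeps it forever. Below it, or with exact gradients, the same model copies its training data. We also bound the generalisation gap of fully trained two-layer ReLU networks, uniformly in width and time.

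## 1 Introduction

A diffusion model (Ho et al., 2020) learns to sample from a distribution $\nu$ given i.i.d. examples $S=\{x_1,\dots,x_N\}$. The data are corrupted by the forward process
$$dX_t=-\alpha X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim\nu,$$
and a network $\hat s$ is fitted to the score $\nabla\log p_t$ of $X_t$. Samples are generated by running
$$dU_t=\big(\alpha U_t+2\hat s(U_t,T-t)\big)dt+\sqrt2\,dW_t,\qquad U_0\sim p_{\rm prior},\tag{1}$$
until time $T-\epsilon$. The empirical loss is minimised by the score of the noised training set, for which (1) reproduces the examples (Pidstrigach, 2022). A model that can represent this score must therefore be kept away from it by its training or sampling algorithm.

Farghly et al. (2025) proposed that the high variance of the denoising gradient is one such mechanism. They introduced *score stability* and bounded it uniformly in training time. Their result concerns a Gaussian surrogate for SGD, and requires weight decay and a lower bound on the gradient covariance. For $n$ parameters and learning rate $\eta$, the squared stability constant is of order $(n/N)e^{O(1/\eta)}$. It is thus uninformative for models large enough to memorise.

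This leaves the main question open. Can the noise already present in SGD make an overparameterised diffusion model learn $\nu$, however long it is trained? Two things suggest otherwise. Existing analyses of training dynamics find a finite window of generalisation, followed by memorisation. Moreover, the gradient noise is proportional to the residual, so it weakens as soon as overfitting begins.

### 1.1 Our contributions

We answer the question affirmatively for gated networks, and determine how much noise is needed. We analyse discrete-time SGD directly, with no Gaussian approximation, injected noise or weight decay.

**A time-uniform oracle inequality.** With high probability, SGD performs as well as $\ell_1$-penalised score matching at every iteration after a burn-in (Theorem 3). The width affects the statistical error only through the Rademacher complexity of the set of individual features. Time-uniform score stability follows, with no exponential factor.

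**A sharp memorisation threshold.** For one fixed model, changing the learning rate by a polylogarithmic factor changes the long-run outcome from near-minimax density estimation to copying the data (Theorem 5). The good learning rate does not depend on the smoothness of $\nu$. To our knowledge, this is the first near-minimax guarantee for a diffusion model that can memorise and is trained indefinitely without explicit regularisation.

**Fully trained networks.** The results above keep the features fixed. For two-layer ReLU networks with both layers trained, we prove a weaker statement: a generalisation gap bound that is uniform in width and time and polynomial in the dimension (Theorem 6). We do not prove an optimisation guarantee for these networks.

### 1.2 Related works

Oko et al. (2023) obtain near-minimax rates by risk minimisation over networks whose size is tuned to the target. Han et al. (2024) analyse gradient descent with early stopping. The window between generalisation and memorisation is studied by Bonnaire et al. (2025), Latourelle-Vigeant et al. (2026) and Urfin et al. (2026). Farghly et al. (2026) give obstructions to benign overfitting.

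The closest result for diffusion models is that of Wu et al. (2025). They show that, in one dimension, linearly stable minima of two-layer networks stay away from the empirical score when the learning rate is large. The link between learning rate and network norm goes back to work on minima stability (Mulayoff et al., 2021; Qiao et al., 2024). Theorem 6 holds in every dimension and needs neither convergence nor a linearisation.

Our gated networks are diagonal linear networks over a dictionary. The idea that noise induces an $\ell_1$ penalty in this parametrisation is due to HaoChen et al. (2021) and Pillaud-Vivien et al. (2022). They inject label noise and prove sparse recovery under conditions on the design, the latter in continuous time. Without injected noise, SGD with small steps converges to an interpolator (Pesme et al., 2021; Even et al., 2023). Andriushchenko et al. (2023) argue, through experiments and an SDE model, that large steps sustain the noise and promote sparsity. Theorem 3 proves that the intrinsic noise sustains itself for all time, with no condition on the correlations between features.

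## 2 Background

### 2.1 Score matching as regression

Draw $X_0\sim\nu$, a time $t\sim\tau$ and $\xi\sim\mathcal N(0,I_d)$ independently, and set $X_t=\mu_tX_0+\sigma_t\xi$. The network receives $Y=(X_t,t)$ and predicts a target $Z$, which is a function of $(X_0,t,\xi)$ with $|Z|\le1$. Let $\Pi$ be the projection onto the unit ball. We use two standard targets.

- *Data prediction.* Here $\alpha=1$, $\mu_t=e^{-t}$, $\sigma_t^2=1-\mu_t^2$, and $\nu$ is supported in the unit ball. The target is $Z=X_0$, and a predictor $f$ defines the score $\hat s=(\mu_tf-x)/\sigma_t^2$.
- *Noise prediction.* Here $\alpha=0$, $\mu_t=1$ and $\sigma_t^2=2t$. The target is $Z=\Pi(\xi/\rho)$, where $\rho$ is large enough that truncation is negligible, and $\hat s=-\rho f/\sigma_t$.

We write $\mathbb E$ for expectation under this law, and $\hat{\mathbb E}$ when $X_0$ is instead uniform on $S$. The corresponding $L^2$ norms are $\|\cdot\|$ and $\|\cdot\|_S$. The denoising losses
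$$L(f)=\mathbb E|f(Y)-Z|^2,\qquad \hat L(f)=\hat{\mathbb E}|f(Y)-Z|^2$$
are minimised by $f^\star=\mathbb E[Z|Y]$ and $\hat f^\star=\hat{\mathbb E}[Z|Y]$. The excess risk $\|f-f^\star\|^2$ is a time-weighted score matching loss.

If $\hat q$ is the output law of (1), Girsanov's theorem gives (Song et al., 2021)
$$\mathrm{KL}(p_\epsilon\|\hat q)\le\int_\epsilon^T\mathbb E|\hat s(X_t,t)-\nabla\log p_t(X_t)|^2dt+\mathrm{KL}(p_T\|p_{\rm prior}).\tag{2}$$

### 2.2 Score stability

Let $f$ be trained on $S$, and let $f^i$ be trained after replacing $x_i$ by an independent $\tilde x\sim\nu$. Let $\tilde Y$ be a noised copy of $\tilde x$. Following Farghly et al. (2025), the algorithm is *score stable* with constant $\varepsilon_{\rm stab}$ if, for every $i$, the two runs can be coupled so that $\mathbb E|f(\tilde Y)-f^i(\tilde Y)|^2\le\varepsilon_{\rm stab}^2$.

### 2.3 Other notation

For a class $\mathcal G$ of vector-valued functions, put
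$$\mathfrak R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_{i=1}^N\langle\varsigma_i,g(Y_i)\rangle\Big|,$$
where the $Y_i$ are independent copies of $Y$ and the $\varsigma_i$ are independent vectors of uniform signs. Constants $C,c$ and those hidden by $\lesssim$ are universal unless stated otherwise.

## 3 Gradient noise and implicit regularisation

### 3.1 Gated networks and SGD

Fix a dictionary $\Phi=\{\phi_1,\dots,\phi_m\}$ of $\mathbb R^d$-valued functions of $Y$ with $|\phi_j|\le1$. They may be neurons, Fourier modes or whole pretrained networks. Write $f[\beta]=\sum_j\beta_j\phi_j$. The network with parameter $\theta\in\mathbb R^m$ is $f[\theta^2]$, where the square is taken coordinatewise. If the features come in pairs $\pm\psi_j$, a rotation of the parameters turns it into $2\sum_ja_jc_j\psi_j$, a layer of channel gains followed by a linear readout.

At each step we draw $B$ independent pairs $(Y_{k,i},Z_{k,i})$. Each is formed from a uniformly chosen training example, with fresh time and noise. Writing $f_k=f[\theta_k^2]$, SGD on $\frac14\hat L$ is
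$$\theta_{k+1,j}=(1-\eta_kg_{k,j})\,\theta_{k,j},\qquad g_{k,j}=\frac1B\sum_{i=1}^B\big\langle f_k(Y_{k,i})-Z_{k,i},\phi_j(Y_{k,i})\big\rangle.\tag{3}$$
We start from $\theta_{0,j}=e^{-A}$. The learning rate is a constant $\eta$, capped at the scale of the inverse local smoothness of the loss:
$$\eta_k=\min\Big\{\eta,\ \frac1{8(1+|\theta_k|^2)}\Big\}.$$
The cap plays the role of gradient clipping and places no constraint on $\theta$. We set
$$\lambda=\frac\eta B,\qquad \Gamma_K=\sum_{k<K}\eta_k,\qquad \bar f_K=\frac1{\Gamma_K}\sum_{k<K}\eta_kf_k.$$

Our assumption on the noise concerns only the population problem. It allows the empirical loss, and with it the gradient noise, to vanish at some parameter.

**Assumption 1.** There is $v\in(0,1]$ such that $\mathbb E\langle Z-f^\star(Y),\phi_j(Y)\rangle^2\ge v$ for every $j$.

The forward process supplies such a bound. Let $\gamma_t=\mathcal N(0,\sigma_t^2I_d)$.

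**Lemma 2.** Consider data prediction with any law of $X_0$ on the unit ball, and fix $t$ with $\mu_t\le\sigma_t$. For all $a\in\mathbb R^d$ and all measurable real functions $g,h$,
$$\mathbb E\big[h(X_t)^2\big(g(X_t)-\langle a,X_0\rangle\big)^2\big]\ge\frac{\operatorname{Var}\langle a,X_0\rangle}{4e}\Big(\int|h|\,d\gamma_t\Big)^2.$$

### 3.2 A time-uniform oracle inequality

For $\delta\in(0,1)$, define the sampling error and the oracle error by
$$\varrho=\mathfrak R(\Phi)+\sqrt{\frac{\log(2/\delta)}N},\qquad \mathcal E=\min_{b\in\mathbb R_+^m}\Big\{\|f[b]-f^\star\|^2+\lambda(1+\|b\|_1)\Big\}.$$
We always have $\mathfrak R(\Phi)\le\sqrt{2\log(2m)/N}$.

**Theorem 3.** There are universal constants $C_0,c_0>0$ with the following property. Suppose that Assumption 1 holds, that $A\ge8\log\frac{20m}{\delta\eta}$, and that
$$\lambda v\ge C_0\varrho,\qquad B\mathcal E\le c_0v.\tag{4}$$
Then, with probability at least $1-\delta$, simultaneously for all $K\ge48A/(\eta\lambda v)$,
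$$\|\Pi\bar f_K-f^\star\|^2+\|\bar f_K-f^\star\|_S^2\lesssim\mathcal E.\tag{5}$$
On the same event, the individual iterates satisfy
$$\frac1{\Gamma_K}\sum_{k<K}\eta_k\|\Pi f_k-f^\star\|^2\lesssim\frac{\mathcal E}v+\frac A{\eta^2K},$$
and the cap is active in at most a fraction $O(B\mathcal E/v)$ of the first $K$ steps.

The first condition in (4) says that the gradient noise dominates the sampling error. The second says that the dictionary approximates $f^\star$ reasonably well. The conclusion is the usual slow-rate oracle inequality for the Lasso with penalty $\lambda$, although (3) contains no penalty.

**Corollary 4.** Under the conditions of Theorem 3, for every $K\ge48A/(\eta\lambda v)$, the algorithm $S\mapsto\Pi\bar f_K$ is score stable with $\varepsilon_{\rm stab}^2\lesssim\mathcal E+\delta$.

As an example, take data prediction with $\operatorname{Cov}(\nu)\succeq\kappa I_d$ and $q=\tau\{t:\mu_t\le\sigma_t\}>0$. Let $\Phi$ be any finite set of threshold neurons $\pm e_l\operatorname{sgn}(\langle w,(x,t)\rangle+w_0)$. Lemma 2 gives $v=q\kappa/(4e)$, and the VC bound gives $\mathfrak R(\Phi)\lesssim\sqrt{d/N}$ at every width. Take $\lambda=Cv^{-1}\sqrt{(d+\log(2/\delta))/N}$, and suppose that $\|f[b]-f^\star\|^2\le\lambda$ for some $b$ with $\|b\|_1\le R$. Then (5) reads
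$$\|\Pi\bar f_K-f^\star\|^2\lesssim\frac{1+R}{q\kappa}\sqrt{\frac{d+\log(2/\delta)}N},$$
provided that $N$ exceeds a polynomial in $d,R,B,1/(q\kappa)$ and $\log(2/\delta)$.

**Proof summary.** The drift of $\log\theta_j$ is approximately $-\eta\,\mathbb Eg_j-\frac12\eta^2\mathbb Eg_j^2$, and the second term acts as an $\ell_1$ penalty. There are two obstacles to using it.

First, the standard regret analysis produces this term with the wrong sign. We instead study the cumulative error $H_k=\sum_{l<k}\eta_l(f_l-f^\star)$. Every large gate has overcome the whole accumulated penalty, so its feature must be negatively correlated with $H_k$. As in Blackwell's approachability argument (Blackwell, 1956), this controls $\|H_k\|_S$. It also bounds the average of $|\theta_k|^2$.

Second, the penalty exists only while the network has not overfitted. Networks of moderate norm cannot fit the noise, so the norm bound preserves the penalty, and the penalty preserves the norm bound. An induction closes this loop on a single event that covers all times. The full proof is in Appendix B.

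## 4 The memorisation threshold

We now consider density estimation on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. We use noise prediction with $\rho=\sqrt{8\log N}$ and a uniform prior. The log noise level $\log\sigma$ is uniform on $[-\log N,\log\log N]$, and $u\in[0,1]$ denotes its increasing affine rescaling. Sampling runs from $\sigma=\log N$ down to $\sigma=1/N$. The dictionary consists of the functions
$$\pm e_l\cos\big(2\pi\langle k,x\rangle-\tfrac\pi4\big)\cos(\pi nu),\qquad l\le d,\quad k\in\mathbb Z^d,\quad|k|_\infty\le N^2,\quad0\le n\le N^2.\tag{6}$$
We fix the batch size $B$ and take $A=8\log(20mN/\eta)$. Let $\hat q_K$ be the law generated from $\Pi\bar f_K$. Let $\hat p_\epsilon$ be the law of a random training example plus $\mathcal N(0,N^{-2}I_d)$ noise.

**Theorem 5.** There is $a=a(d)$ such that the following statements hold for all sufficiently large $N$.

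1. *(Generalisation.)* Let $0<s\le d/2$, and let $\nu$ have a density $p\ge1/M$ with Hölder norm $\|p\|_{C^s}\le M$. If $\lambda=N^{-1/2}\log^2N$, then with probability at least $1-1/N$,
$$\sup_{K\ge N}\mathrm{TV}(\hat q_K,\nu)\le C_{d,s,M}\,N^{-\frac s{2s+d}}\log^4N.$$
2. *(Too little noise.)* If $0<\lambda\le N^{-1/2}\log^{-a}N$, then for every dataset, with probability at least $1-1/N$,
$$\limsup_{K\to\infty}\mathrm{TV}(\hat q_K,\hat p_\epsilon)\le\frac1{\log N}.\tag{7}$$
3. *(No noise.)* If $g_{k,j}$ in (3) is replaced by its conditional mean, then (7) holds for every dataset and every $\eta>0$.

The rate $N^{-s/(2s+d)}$ is minimax optimal (Yang and Barron, 1999). Part 1 attains it, up to logarithms, without knowing $s$ or $M$. In contrast, $\hat p_\epsilon$ concentrates on balls of radius $N^{-1}\log N$ around the examples, and these have vanishing total volume. So in parts 2 and 3 almost every sample is a near-copy of an example, and the distance to any such $\nu$ is $1-o(1)$.

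Parts 1 and 3 can be run with the same model, initialisation, learning rate, cap, averaging and sampler. The gradient noise is then the only difference between them.

The multiplicative parametrisation also matters. For a network that is linear in its parameters, the mean of constant-step SGD follows exact gradient descent, so the noise creates no penalty.

## 5 Fully trained ReLU networks

We return to data prediction and consider
$$F_\theta(x)=\sum_{j=1}^ma_j\langle w_j,x\rangle_+,\qquad a_j,w_j\in\mathbb R^d.$$
As in the denoisers of Kadkhodaie et al. (2024), there are no biases and no time input. Let $\theta^+$ be the result of one SGD step on $\frac12\hat L$ from $\theta$. The step updates both layers, with batch size one, learning rate $\eta$ and no cap.

**Theorem 6.** Suppose that $\operatorname{Cov}(\nu)\succeq\kappa I_d$, that $q=\tau\{t:\mu_t\le\sigma_t\}>0$, and that $0<\eta\le d^{-1/4}$. Set
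$$\varepsilon_{\rm gen}=C_q\frac{d^{3/2}}{\kappa\eta}\sqrt{\frac{\log(2/\delta)}N},\qquad \hat L^+(\theta)=\max\big\{\hat L(F_\theta),\ \mathbb E[\hat L(F_{\theta^+})\,|\,\theta,S]\big\}.$$
With probability at least $1-\delta$ over $S$, for every width and every $\theta$,
$$\hat L^+(\theta)\le1\quad\Longrightarrow\quad L(\Pi F_\theta)\le\hat L(F_\theta)+\varepsilon_{\rm gen}.$$
In particular, $\hat L^+(\theta)\ge L(f^\star)-\varepsilon_{\rm gen}$ for every $\theta$.

The premise only asks that the network does no worse than the zero network's worst-case loss, before and after the step. The last conclusion is unconditional. Whatever the initialisation and training time, SGD cannot hold the training loss more than $\varepsilon_{\rm gen}$ below the population optimum. The relevant learning rate is again of order $N^{-1/2}$.

## 6 Conclusion and Future Work

For gated networks, gradient noise is enough to prevent memorisation permanently and to achieve near-optimal density estimation. In the Fourier model, the required ratio of learning rate to batch size is $N^{-1/2}$, up to logarithms.

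The main open problem is an oracle inequality for trained features, where Theorem 6 controls only the generalisation gap. Extending Theorem 5 to $s>d/2$ would require a fast-rate version of Theorem 3. It would also be useful to treat adaptive optimisers and the last iterate.

## References

- Andriushchenko, Varre, Pillaud-Vivien, Flammarion (2023). SGD with large step sizes learns sparse features. *ICML*.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Bonnaire, Urfin, Biroli, Mézard (2025). Why diffusion models don't memorize. *NeurIPS*.
- Even, Pesme, Gunasekar, Flammarion (2023). (S)GD over diagonal linear networks. *NeurIPS*.
- Farghly, Dupuis, Durmus, Simsekli (2026). Benign overfitting does not occur in diffusion models. arXiv:2607.02671.
- Farghly, Rebeschini, Deligiannidis, Doucet (2025). Implicit regularisation in diffusion models: an algorithm-dependent generalisation analysis. arXiv:2507.03756.
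- Han, Razaviyayn, Xu (2024). Neural network-based score estimation in diffusion models. *ICLR*.
- HaoChen, Wei, Lee, Ma (2021). Shape matters: understanding the implicit bias of the noise covariance. *COLT*.
- Ho, Jain, Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Kadkhodaie, Guth, Simoncelli, Mallat (2024). Generalization in diffusion models arises from geometry-adaptive harmonic representations. *ICLR*.
- Kivinen, Warmuth (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.*
- Latourelle-Vigeant, Chewi, Pooladian, Sous, Misiakiewicz (2026). Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
- Maurer (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Mulayoff, Michaeli, Soudry (2021). The implicit bias of minima stability. *NeurIPS*.
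- Oko, Akiyama, Suzuki (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- Pesme, Pillaud-Vivien, Flammarion (2021). Implicit bias of SGD for diagonal linear networks. *NeurIPS*.
- Pidstrigach (2022). Score-based generative models detect manifolds. *NeurIPS*.
- Pillaud-Vivien, Reygner, Flammarion (2022). Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. *COLT*.
- Qiao, Zhang, Singh, Soudry, Wang (2024). Stable minima cannot overfit in univariate ReLU networks. *NeurIPS*.
- Song, Durkan, Murray, Ermon (2021). Maximum likelihood training of score-based diffusion models. *NeurIPS*.
- Urfin, Bonnaire, Biroli, Mézard (2026). First learn, then memorize: the spectral bias of diffusion models. arXiv:2609.35377.
- Wu, Marion, Biau, Boyer (2025). Taking a big step: large learning rates in denoising score matching prevent memorization. *COLT*.
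- Yang, Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*

## A Preliminary lemmas

**Proof of Lemma 2.** Let $p_x$ be the density of $X_t$ given $X_0=x$, and let $x,x'$ be independent copies of $X_0$. We have $(g-\langle a,x\rangle)^2+(g-\langle a,x'\rangle)^2\ge\frac12\langle a,x-x'\rangle^2$. The left side of the lemma is therefore at least
$$\frac14\,\mathbb E\Big[\langle a,x-x'\rangle^2\int h^2\min(p_x,p_{x'})\Big].$$
Since $\int\gamma_t^2/p_x=e^{\mu_t^2|x|^2/\sigma_t^2}\le e$, Cauchy–Schwarz gives $(\int|h|\,d\gamma_t)^2\le2e\int h^2\min(p_x,p_{x'})$. Finally, $\mathbb E\langle a,x-x'\rangle^2=2\operatorname{Var}\langle a,X_0\rangle$. ∎

**Lemma 7.** Let $h(p,y,z)\in[-4,4]$ be $\ell$-Lipschitz in $p$ on $\{g(y):g\in\mathcal G\}$. With probability at least $1-\delta$,
$$\sup_{g\in\mathcal G}\big|(\hat{\mathbb E}-\mathbb E)\,h(g(Y),Y,Z)\big|\lesssim\ell\,\mathfrak R(\mathcal G)+\sqrt{\log(2/\delta)/N}.$$

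*Proof.* Attach one noised pair $(Y_i,Z_i)$ to each example. Then $\hat{\mathbb E}h$ is the conditional expectation, given $S$, of the average of $h$ over these pairs. By Jensen's inequality, it suffices to bound the expected deviation of that average.

The contraction inequality of Maurer (2016) states that, for $\ell$-Lipschitz functions $h_i$ and scalar random signs $\epsilon_i$,
$$\mathbb E\sup_g\sum_i\epsilon_ih_i(g(Y_i))\le\sqrt2\,\ell\;\mathbb E\sup_g\sum_i\langle\varsigma_i,g(Y_i)\rangle.$$
Together with symmetrisation, it bounds each one-sided expected deviation by $2\sqrt2\,\ell\,\mathfrak R(\mathcal G)$. Changing one example changes the supremum in the lemma by at most $8/N$, so McDiarmid's inequality completes the proof. ∎

We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Write $\mathbb E_l$ for expectation conditional on everything before batch $l$.

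**Lemma 8.** Let $y_l\in[-1,1]$ be determined by batches $0,\dots,l$. With probability at least $1-e^{-\Lambda}$, for all $k$,
$$\sum_{l<k}y_l\le\sum_{l<k}\mathbb E_l[y_l+y_l^2]+\Lambda.$$

*Proof.* Since $e^y\le1+y+y^2$ on $[-1,1]$, the process $\exp\sum_{l<k}(y_l-\mathbb E_l[y_l+y_l^2])$ is a supermartingale. ∎

## B Proofs for the oracle inequality

### B.1 The dynamics on a fixed dataset

Write $\beta_k=\theta_k^2$, $w_k=1+\|\beta_k\|_1$ and $W_k=\sum_{l<k}\eta_lw_l$. We apply the next proposition with $F=f^\star$ to prove generalisation, and with $F=\hat f^\star$ to prove memorisation.

**Proposition 9.** There is a universal $c_1\in(0,1/16]$ with the following property. Fix $S$, a function $F$ with $|F|\le1$, a vector $b\in\mathbb R_+^m$ and $v\in(0,1]$. Put $\hat{\mathcal E}=\|f[b]-F\|_S^2+\lambda(1+\|b\|_1)$. Suppose that $A\ge8\log\frac{20m}{\delta\eta}$, and that for every $j$:

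- (a) $\zeta_j:=\hat{\mathbb E}\langle F-Z,\phi_j\rangle$ satisfies $|\zeta_j|\le\lambda_0:=\lambda v/64$;
- (b) $\hat{\mathbb E}\langle f[\beta]-Z,\phi_j\rangle^2\ge v/2$ whenever $1+\|\beta\|_1\le1/(8\eta)$;
- (c) $B\hat{\mathcal E}\le c_1v$.

Then, with probability at least $1-\delta/2$, for all $K$,
$$W_K\lesssim\frac{\hat{\mathcal E}\,\Gamma_K}{\lambda v},\qquad\Gamma_K\ge\frac23\eta K,\qquad\sum_{k<K}\eta_k\|\Pi f_k-F\|_S^2\lesssim\frac{\hat{\mathcal E}\,\Gamma_K}v+\frac A\eta,$$
and $\|\bar f_K-F\|_S^2\lesssim\hat{\mathcal E}$ whenever $K\ge48A/(\eta\lambda v)$.

*Proof.* Set $\Lambda=\log\frac{20m}{\delta\eta}$, and write
$$z_{l,j}=\eta_lg_{l,j},\qquad\Delta_l=f_l-F,\qquad\Delta^\circ=f[b]-F,\qquad H_k=\sum_{l<k}\eta_l\Delta_l.$$
Since $|g_{l,j}|\le w_l$, we have $|z_{l,j}|\le1/8$, so all gates stay positive. Condition (c) gives $\eta(1+\|b\|_1)\le1/16$, and hence $\log b_j\le\Lambda$.

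We use $3m+2$ events, each failing with probability at most $e^{-\Lambda}$. Their total failure probability is less than $\delta/2$. None of the constants below depends on $c_1$.

*Step 1: the gates record the cumulative error.* We have
$$G_{k,j}:=\sum_{l<k}\mathbb E_lz_{l,j}=\langle H_k,\phi_j\rangle_S+\Gamma_k\zeta_j.$$
For $|z|\le1/8$, both $\sqrt{1-z}\le1-z/2-z^2/16$ and $e^{z-z^2}\le1+z$ hold. The following two processes are therefore supermartingales started at $1$:
$$\sqrt{e^A\theta_{k,j}}\,\exp\Big(\tfrac12G_{k,j}+\tfrac1{16}\sum_{l<k}\mathbb E_lz_{l,j}^2\Big),\qquad\exp\Big(\sum_{l<k}(z_{l,j}-z_{l,j}^2)-G_{k,j}\Big).$$
We apply Ville's inequality to both, and use $\log(1-z)\ge-z-z^2$ with the second. For all $k$ and $j$, this gives
$$-\Lambda-2\sum_{l<k}z_{l,j}^2\ \le\ G_{k,j}+\log\theta_{k,j}+A\ \le\ 2\Lambda-\frac18\sum_{l<k}\mathbb E_lz_{l,j}^2.\tag{8}$$

*Step 2: an upper bound on the noise.* Let $\langle\cdot,\cdot\rangle_l$ and $\|\cdot\|_l$ be the inner product and norm given by averaging over batch $l$. Decompose
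$$g_{l,j}=\langle\Delta_l,\phi_j\rangle_l+\omega_{l,j},\qquad\omega_{l,j}=\langle F-Z,\phi_j\rangle_l.$$
Then $|\omega_{l,j}|\le2$, $|\mathbb E_l\omega_{l,j}|\le\lambda$ and $\mathbb E_l\omega_{l,j}^2\le4/B+\lambda^2\le5/B$. Also $g_{l,j}^2\le2\|\Delta_l\|_l^2+2\omega_{l,j}^2$.

We use the entropy potential $\Psi_l=\sum_j(\beta_{l,j}-b_j\log\beta_{l,j})$ of Kivinen and Warmuth (1997). Put $n_l=\|\beta_l\|_1+2\|b\|_1$, so that $\eta_ln_l\le1/4$. Using $2\langle\Delta_l,\Delta_l-\Delta^\circ\rangle_l\ge\|\Delta_l\|_l^2-\|\Delta^\circ\|_l^2$, we obtain
$$\Psi_{l+1}-\Psi_l\le-2\sum_j(\beta_{l,j}-b_j)z_{l,j}+\sum_j(\beta_{l,j}+2b_j)z_{l,j}^2\le-\tfrac12\eta_l\|\Delta_l\|_l^2+J_l,$$
where
$$J_l=\eta_l\|\Delta^\circ\|_l^2-2\eta_l\sum_j(\beta_{l,j}-b_j)\omega_{l,j}+2\eta_l^2\sum_j(\beta_{l,j}+2b_j)\omega_{l,j}^2.$$

After multiplication by $\eta$, the three terms of $J_l$ are bounded in absolute value by $1/256$, $\eta$ and $2\eta^2$. Their conditional means are at most $\eta_l\|\Delta^\circ\|_S^2$, $2\eta_l\lambda n_l$ and $10\eta_l\lambda n_l$. The first and third terms are nonnegative, so $\eta$ times their second moment is at most their mean. For the middle term, $\eta$ times the second moment is at most $20\eta\eta_l^2n_l^2/B\le5\eta_l\lambda n_l$. Lemma 8 with $y_l=\eta J_l$ now gives
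$$\sum_{l<k}J_l\lesssim\hat{\mathcal E}\Gamma_k+\lambda W_k+\Lambda/\eta.$$
The inequality $b\log\beta-\beta\le b\log b$ gives $\Psi_0-\Psi_k\le1+3A\|b\|_1\le A/\eta$. Hence
$$\sum_{l<k}\eta_l\|\Delta_l\|_l^2\lesssim\hat{\mathcal E}\Gamma_k+\lambda W_k+A/\eta.\tag{9}$$

Lemma 8 also gives $\sum_{l<k}\eta_l^2\omega_{l,j}^2\le10\lambda\Gamma_k+\Lambda$ for each $j$. Since $\eta\hat{\mathcal E}\le\lambda$ by (c), we conclude that
$$\sum_{l<k}z_{l,j}^2\lesssim\lambda\Gamma_k+\lambda\eta W_k+A.\tag{10}$$

*Step 3: the induction.* Put $\tilde\Gamma_k=\Gamma_k+A/(2\lambda_0)$ and $Q_k=\|H_k\|_S^2/\tilde\Gamma_k$. Note that $A\le\lambda\tilde\Gamma_k$. We claim that, for a universal $C_1$ and all $k$,
$$Q_k+\lambda_0W_k\le C_1\hat{\mathcal E}\,\Gamma_k.\tag{11}$$
This is trivial at $k=0$. Suppose that it holds at $k$. If $c_1\le1/(1024C_1)$, then (c) and (11) give
$$W_k\le\Gamma_k/(16\eta).\tag{12}$$

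By (12), the steps with $w_l>1/(8\eta)$ contribute at most $\Gamma_k/2$ to $\Gamma_k$. At every other step $\eta_l=\eta$, and (b) gives $\mathbb E_lg_{l,j}^2\ge v/(2B)$. Therefore
$$\sum_{l<k}\mathbb E_lz_{l,j}^2\ge\lambda v\Gamma_k/4=16\lambda_0\Gamma_k.$$
The upper bound in (8), together with (a) and $A\ge8\Lambda$, yields
$$\langle H_k,\phi_j\rangle_S\le-\log\theta_{k,j}-2\Lambda-\lambda_0\tilde\Gamma_k.$$
We multiply by $\beta_{k,j}$ and sum over $j$. Since $-\beta\log\beta\le\beta\log m+1/m$,
$$\langle H_k,f_k\rangle_S\le\tfrac12-(1+\lambda_0\tilde\Gamma_k)\|\beta_k\|_1.\tag{13}$$

The lower bound in (8), together with (10) and (12), yields $-\langle H_k,\phi_j\rangle_S\le\log\theta_{k,j}+C\lambda\tilde\Gamma_k$. We multiply by $b_j$ and sum. Since $b_j\log\beta_{k,j}\le\beta_{k,j}+\Lambda b_j$,
$$-\langle H_k,f[b]\rangle_S\le\tfrac12\|\beta_k\|_1+C\lambda\tilde\Gamma_k\|b\|_1.\tag{14}$$

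Now expand
$$\|H_{k+1}\|_S^2=\|H_k\|_S^2+2\eta_k\langle H_k,f_k-f[b]\rangle_S+2\eta_k\langle H_k,\Delta^\circ\rangle_S+\eta_k^2\|\Delta_k\|_S^2.$$
We have $2\langle H_k,\Delta^\circ\rangle_S\le Q_k+\tilde\Gamma_k\|\Delta^\circ\|_S^2$ and $\eta_k\|\Delta_k\|_S^2\le w_k/8$. Moreover, $\|H_k\|_S^2+\eta_kQ_k=\tilde\Gamma_{k+1}Q_k$. Substituting (13) and (14) gives
$$\tilde\Gamma_{k+1}(Q_{k+1}-Q_k)\le\eta_k\tilde\Gamma_k\big(C_1\hat{\mathcal E}-2\lambda_0w_k\big).$$
This defines $C_1$, which is legitimate because the induction hypothesis was used only through (12). Since $\tilde\Gamma_k/\tilde\Gamma_{k+1}\in[1/2,1]$, we get $Q_{k+1}-Q_k\le\eta_k(C_1\hat{\mathcal E}-\lambda_0w_k)$. This proves (11) at $k+1$.

*Step 4: conclusion.* The bound on $W_K$ follows from (11). Since $1/\eta_k\le1/\eta+8w_k$, (12) gives $K\le\Gamma_K/\eta+8W_K\le3\Gamma_K/(2\eta)$. For $K\ge48A/(\eta\lambda v)$ we thus have $\tilde\Gamma_K\le2\Gamma_K$, and
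$$\|\bar f_K-F\|_S^2=Q_K\tilde\Gamma_K/\Gamma_K^2\le2C_1\hat{\mathcal E}.$$
Finally, Lemma 8 with $y_l=-\eta_l\|\Pi f_l-F\|_l^2\in[-1/2,0]$ gives
$$\sum_{l<K}\eta_l\|\Pi f_l-F\|_S^2\le2\sum_{l<K}\eta_l\|\Delta_l\|_l^2+2\Lambda.$$
We conclude with (9) and (11). ∎

### B.2 Proof of Theorem 3

Take $F=f^\star$ and let $b$ attain $\mathcal E$. We use four events over $S$, each of probability at least $1-\delta/8$, and take $C_0$ sufficiently large.

*Condition (a).* The function $\langle f^\star-Z,\phi_j\rangle$ has population mean zero. Lemma 7 gives $\max_j|\zeta_j|\le C\varrho\le\lambda v/64$.

*Condition (b).* Let $R=1/(8\eta)\ge1$. The class $\{(f[\beta]/R,\phi_j):\|\beta\|_1\le R,\ j\le m\}$ has Rademacher complexity at most $2\mathfrak R(\Phi)$. On its range, the function
$$h(p_1,p_2,z)=\min\{\langle Rp_1-z,p_2\rangle^2,4\}$$
is $CR$-Lipschitz. It dominates the squared error of predicting $\langle Z,\phi_j\rangle\in[-1,1]$ by $\langle f[\beta],\phi_j\rangle$ clipped to $[-1,1]$. The best predictor given $Y$ is $\langle f^\star,\phi_j\rangle$, so $\mathbb Eh\ge v$ by Assumption 1. Lemma 7 gives $\hat{\mathbb E}h\ge v-CR\varrho\ge v/2$.

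*Condition (c).* Bernstein's inequality gives
$$\|f[b]-f^\star\|_S^2\le2\|f[b]-f^\star\|^2+C\varrho^2(1+\|b\|_1)^2.$$
Since $\lambda(1+\|b\|_1)\le1$, it follows that $\hat{\mathcal E}\le2\mathcal E$. We take $c_0=c_1/2$.

*Passage to the population.* Apply Lemma 7 with $h=|\Pi p-f^\star(y)|^2$ to the classes $\{f[\beta]:\|\beta\|_1\le2^i\}$ for $i\ge0$, with failure probabilities $2^{-i}\delta/16$. For all $\beta$, this gives
$$\|\Pi f[\beta]-f^\star\|^2-\|\Pi f[\beta]-f^\star\|_S^2\le C\varrho(1+\|\beta\|_1)\le\lambda v(1+\|\beta\|_1).$$

Proposition 9 now applies. By the last display, passing to the population norm costs at most $\lambda vW_K/\Gamma_K\lesssim\mathcal E$, both for $\bar f_K$ and for the average over iterates. Each capped step contributes $1/8$ to $W_K$, so there are at most $8W_K\lesssim KB\mathcal E/v$ such steps. ∎

### B.3 Proof of Corollary 4

Let $f=\Pi\bar f_K$ and couple the two runs independently. The point $\tilde x$ is a test point for $f$ and a training point for $f^i$. Since the algorithm is symmetric in the examples,
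$$\mathbb E|f(\tilde Y)-f^i(\tilde Y)|^2\le2\,\mathbb E\|f-f^\star\|^2+2\,\mathbb E\|f-f^\star\|_S^2.$$
Both squared norms are at most $4$, so (5) gives the claim. ∎

## C Proofs for the memorisation threshold

Here constants may depend on $d$, and in statements about $\nu$ also on $s$ and $M$.

### C.1 Exact gradients

**Lemma 10.** Let $\Phi$ consist of pairs $\pm\psi_j$, with the $\psi_j$ linearly independent under $\|\cdot\|_S$. With exact gradients and any $\eta>0$, both $f_k$ and $\bar f_k$ converge to the minimiser of $\hat L$ on the span of $\Phi$.

*Proof.* Write $\beta_{k+1,j}-\beta_{k,j}=-\beta_{k,j}z_{k,j}(2-z_{k,j})$, and put $D_k=\eta_k\sum_j\beta_{k,j}g_{k,j}^2$. The linear term in $\hat L(f_{k+1})-\hat L(f_k)$ is at most $-3D_k$. By Cauchy–Schwarz, the quadratic term satisfies
$$\|f_{k+1}-f_k\|_S^2\le5\eta_k\|\beta_k\|_1D_k\le D_k.$$
Hence the loss decreases and $\sum_kD_k<\infty$.

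By linear independence, the difference of the two coefficients in each pair stays bounded. Their product is multiplied by $(1-z_{k,j}^2)^2\le1$ at each step. So $\beta_k$ is bounded and $\eta_k$ is bounded away from zero.

At any limit point $\beta$, the gradient $g_j$ vanishes on the support of $\beta$. Thus $f[\beta]$ is the projection of $\hat f^\star$ onto the span of a subset of $\Phi$. There are finitely many such projections and $f_{k+1}-f_k\to0$, so $f_k$ converges. If some $g_{k,j}$ had a negative limit, $\beta_{k,j}$ would diverge. Since $\Phi=-\Phi$, all the limits are zero. ∎

### C.2 Approximation by the dictionary

**Lemma 11.** Let $\Phi$ be the dictionary (6), and let $N$ be large.

1. For $\nu$ as in Theorem 5, there is $b$ with $\|f[b]-f^\star\|^2\lesssim N^{-\frac{2s}{2s+d}}\log^4N$ and $\|b\|_1\lesssim N^{\frac12-\frac{2s}{2s+d}}\log^3N$.
2. For every dataset, there is $b$ with $\|f[b]-\hat f^\star\|_S^2\lesssim N^{-1/4}$ and $1+\|b\|_1\le\sqrt N\log^{a_0}N$, where $a_0=a_0(d)$.

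*Proof.* The spatial factors in (6) belong to the Hartley basis, a real orthogonal Fourier basis of $L^2(\mathbb T^d)$. For the dependence on $u$, two integrations by parts show that the coefficients of $G(x,u)=\sum_{n\ge0}G_n(x)\cos(\pi nu)$ satisfy
$$\|G_n\|_*\lesssim(1+n)^{-2}\max_{i\le2}\sup_u\|\partial_u^iG(\cdot,u)\|_*\tag{15}$$
for each of the spatial norms $\|\cdot\|_*$ used below. Here $\partial_u=\log(N\log N)\,\sigma\partial_\sigma$.

Since $\mathbb E|\xi/\rho-Z|^2\lesssim N^{-2}$, Jensen's inequality gives
$$\big\|f^\star-\rho^{-1}\mathbb E[\xi|Y]\big\|^2+\big\|\hat f^\star-\rho^{-1}\hat{\mathbb E}[\xi|Y]\big\|_S^2\lesssim N^{-2}.\tag{16}$$
It therefore suffices to approximate the two conditional means of $\xi$.

*Part 1.* Let $p_\sigma$ be the noised density and $G=\mathbb E[\xi|Y]=-\sigma\nabla p_\sigma/p_\sigma$. The functions $p_\sigma$ and $\sigma\nabla p_\sigma$, and their derivatives under $\sigma\partial_\sigma$, are convolutions of $p$ with kernels whose $L^1$ norms do not depend on $\sigma$. As $p_\sigma\ge1/M$, (15) gives $\|G_n\|_{C^s}\lesssim(1+n)^{-2}\log^2N$.

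By Jackson's theorem, the frequencies $|k|_\infty>J$ of a function with unit $C^s$ norm have $L^2$ norm $O(J^{-s})$. Applying Cauchy–Schwarz on dyadic blocks, and using $s\le d/2$, the coefficients with $|k|_\infty\le J$ have $\ell_1$ norm $O(J^{d/2-s}\log 2J)$. We truncate at $J=\lceil N^{1/(2s+d)}\rceil$ and $n\le N^2$ to obtain the claim.

*Part 2.* Define
$$\vartheta(x,u)=\sum_{i\le N}\sum_{z\in\mathbb Z^d}e^{-|y_{i,z}|^2/2},\qquad y_{i,z}=\frac{x-x_i+z}\sigma,$$
so that $\hat{\mathbb E}[\xi|Y]=-\sigma\nabla\vartheta/\vartheta$. Let $\chi:\mathbb R_+\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$G=-\chi(N\vartheta)\,\sigma\nabla\vartheta/\vartheta.$$
If $|\xi|^2\le2\log(N/2)$, then $\vartheta(Y)\ge2/N$ and the cutoff has no effect. The complementary event has probability $O(N^{-1/2})$. Cauchy–Schwarz gives $\|G-\hat{\mathbb E}[\xi|Y]\|_S^2\lesssim N^{-1/4}$.

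Let $\mathcal D$ be a product of $r$ operators from $\sigma\partial_{x_1},\dots,\sigma\partial_{x_d},\sigma\partial_\sigma$. It multiplies each term of $\vartheta$ by a fixed polynomial in $y_{i,z}$ of degree at most $2r$. The terms with $|y_{i,z}|^2>32\log N$ contribute at most
$$C_rN^{-4}\sum_{i,z}e^{-|y_{i,z}|^2/8}\lesssim N^{-3}(1+\sigma)^d,$$
which is below $N^{-2}$ for large $N$. This has two consequences.

- On $\{\vartheta\ge1/N\}$ we have $|\mathcal D\vartheta|\lesssim\vartheta\log^rN$. Hence $|\mathcal DG|\lesssim\log^{r+1}N$ everywhere.
- $G(\cdot,u)$ and its derivatives are supported within distance $\sigma\sqrt{32\log N}$ of $S$. With $\bar\sigma=\min(\sigma,1)$, this set has volume $O(N\bar\sigma^d\log^{d/2}N)$.

For a function $h$ with Fourier coefficients $\hat h(k)$, let $\|h\|_*=\sum_k(1+|k|/N)|\hat h(k)|$. Take $h=\partial_u^iG(\cdot,u)$ with $i\le2$. Since $\bar\sigma\ge1/N$, Cauchy–Schwarz and Parseval's identity give
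$$\|h\|_*\le\Big(\sum_k(1+\bar\sigma|k|)^{-2d}\Big)^{\frac12}\Big(\sum_k(1+\bar\sigma|k|)^{2d+2}|\hat h(k)|^2\Big)^{\frac12}\le\bar\sigma^{-d/2}\sqrt{N\bar\sigma^d}\,\log^CN.$$
By (15), the full expansion of $G$ has $\ell_1$ norm at most $\sqrt N\log^CN$, after enlarging $C$. The terms with $|k|_\infty>N^2$ or $n>N^2$ have $\ell_1$ norm at most $N^{-1/2}\log^CN$. Discarding them changes $G$ uniformly by at most this amount. ∎

### C.3 Proof of Theorem 5

We have $dt=\sigma\,d\sigma$. At $\sigma=\log N$, the noised density of any law is uniformly within $O(N^{-2})$ of $1$. Hence (2) and (16), applied to $\nu$ and then to the empirical distribution, give
$$\begin{aligned}\mathrm{KL}(p_\epsilon\|\hat q_K)&\lesssim\big(\|\Pi\bar f_K-f^\star\|^2+N^{-2}\big)\log^2N,\\ \mathrm{KL}(\hat p_\epsilon\|\hat q_K)&\lesssim\big(\|\bar f_K-\hat f^\star\|_S^2+N^{-2}\big)\log^2N.\end{aligned}\tag{17}$$

To bound the noise from below, we use the sets $E_\pm=\{|\xi|\le3,\ \pm\xi_l\ge1\}$. Under any law that gives both sets mass at least $c$, the variance of $Z_l$ is at least $c/\rho^2$.

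*Part 1.* Given $Y=(x,u)$, the density of $\xi$ is the Gaussian density multiplied by $p(x-\sigma\xi)/p_\sigma(x)\ge M^{-2}$. Also $\|\phi_j\|^2\ge1/(4M)$. So Assumption 1 holds with $v=c/\log N$.

Take $\delta=1/N$. Since $\log m\lesssim\log N$, we have $\varrho\lesssim\sqrt{\log N/N}$. Lemma 11 gives $\mathcal E\lesssim N^{-2s/(2s+d)}\log^5N$. For large $N$, both conditions in (4) hold and $48A/(\eta\lambda v)\le N$. Theorem 3, (17) and Pinsker's inequality give the claimed bound for $\mathrm{TV}(\hat q_K,p_\epsilon)$. Finally, $\mathrm{TV}(p_\epsilon,\nu)\lesssim N^{-\min(s,1)}$, which is of smaller order.

*Part 2.* We apply Proposition 9 with $F=\hat f^\star$ and $\delta=1/N$. Condition (a) holds with $\zeta_j=0$.

For (b), restrict to $\sigma\ge\frac12\log N$. This is an interval $u\in[1-h,1]$ with $h\asymp1/\log N$. Given $(X_0,Y)$, the vector $\xi$ is a discrete Gaussian on a translate of $\sigma^{-1}\mathbb Z^d$, so for large $N$ it gives both sets $E_\pm$ mass at least $c$. At these noise levels the density of $X_t$ is at least $1/2$. Moreover, $\int_{1-h}^1\cos^2(\pi nu)\,du\ge h/3$ for every $n$. Thus (b) holds for all $\beta$ with $v=c/\log^2N$.

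Take $a=a_0+5$. Lemma 11 gives $\hat{\mathcal E}\lesssim\log^{-5}N$, so (c) holds for large $N$. Proposition 9 and (17) give $\mathrm{KL}(\hat p_\epsilon\|\hat q_K)\lesssim\log^{-3}N$ for all large $K$. Pinsker's inequality yields (7).

*Part 3.* The functions in (6) are linearly independent up to sign, and $Y$ has a positive density under $\hat{\mathbb E}$. Lemmas 10 and 11 give $\lim_K\|\bar f_K-\hat f^\star\|_S^2\lesssim N^{-1/4}$. We conclude with (17) and Pinsker's inequality. ∎

## D Proof for ReLU networks

Constants here may depend on $q$. By Hoeffding's inequality in Hilbert space, with probability at least $1-\delta/2$ the empirical covariance is within $C\sqrt{\log(2/\delta)/N}$ of $\operatorname{Cov}(\nu)$. If this quantity exceeds $\kappa/2$, then $\varepsilon_{\rm gen}\ge4$ and there is nothing to prove. We may therefore assume that the empirical covariance is at least $\frac\kappa2I_d$. Suppose that $\hat L^+(\theta)\le1$, and define $M_\theta=\sum_ja_jw_j^\top$.

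*Step 1: the training loss controls $M_\theta$.* Let $\mu_t\le\sigma_t$, so that $\sigma_t^2\in[1/2,1]$. With $p_x$ as in Appendix A, $\gamma_t^2/p_x$ is at most $e$ times the density of $\mathcal N(-\mu_tx,\sigma_t^2I_d)$. For any network $F$ and unit vector $u$, Cauchy–Schwarz gives
$$\Big(\int|F(y)|\,(1+|\langle u,y\rangle|)\,d\gamma_t\Big)^2\lesssim\int|F|^2p_x.$$
We average over $x\in S$ and over these times, and use the homogeneity of $F$. Since $\mathbb E[F_\theta(\xi)\xi^\top]=M_\theta/2$, we obtain
$$\mathbb E|F_\theta(\xi)|+\|M_\theta\|_{\rm op}\lesssim\big(1+\hat L(F_\theta)\big)^{1/2}.\tag{18}$$
The same bound holds for $\theta^+$.

*Step 2: an exact identity.* Let $y=X_t$ be the sampled input, $r=F_\theta(y)-X_0$ and $\iota_j=\mathbf 1\{\langle w_j,y\rangle>0\}$. The update is
$$a_j^+=a_j-\eta\langle w_j,y\rangle_+r,\qquad w_j^+=w_j-\eta\iota_j\langle a_j,r\rangle y.$$
Multiplying out gives
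$$\eta D=r^\top(M_\theta-M_{\theta^+})y+\eta^2|r|^2|y|^2\langle F_\theta(y),r\rangle,$$
where
$$D=\sum_j\big(|r|^2\langle w_j,y\rangle_+^2+|y|^2\iota_j\langle a_j,r\rangle^2\big).$$
By (18) and Markov's inequality, the set $O=\{y:|F_\theta(y)|\le C,\ |y|\le C\sqrt d\}$ has $\gamma_t(O)\ge0.9$ for a suitable $C$. We take expectations of the identity on $O$. Using (18) and $\eta^2d\le\sqrt d$, we get
$$\eta\,\hat{\mathbb E}[D\mathbf 1_O]\lesssim\sqrt d.\tag{19}$$

*Step 3: every neuron receives noise.* For $w_j\ne0$, let $O_j=O\cap\{\langle w_j,y\rangle\ge|w_j|/2\}$. When $\mu_t\le\sigma_t$, the half-space has $\gamma_t$-mass at least $0.2$, so $\gamma_t(O_j)\ge0.1$. Also $|y|\ge1/2$ on $O_j$. Lemma 2, applied to the empirical distribution with $h=\mathbf 1_{O_j}$, gives
$$\hat{\mathbb E}[D\mathbf 1_O]\gtrsim\kappa\sum_{j:\,w_j\ne0}\big(|w_j|^2+|a_j|^2\big).$$
Together with (19), this shows that $\sum_j|a_j||w_j|\le R:=C\sqrt d/(\kappa\eta)$.

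*Step 4: uniform convergence.* Let $\mathcal G=\{a\langle w,\cdot\rangle_+:|a|,|w|\le1\}$, and let $y_i$ be independent copies of $X_t$. We apply Cauchy–Schwarz in $a$, then the scalar contraction principle, and use $\mathbb E|X_t|^2\le d$:
$$N\mathfrak R(\mathcal G)\le\Big(\sum_{l\le d}\mathbb E\sup_{|w|\le1}\Big(\sum_i\varsigma_{i,l}\langle w,y_i\rangle_+\Big)^2\Big)^{1/2}\le2d\sqrt N.$$
By Step 3, $F_\theta\in R\operatorname{conv}\mathcal G$, and this class depends on neither the width nor $S$. Lemma 7 with $h=|\Pi p-z|^2$ shows that, with probability at least $1-\delta/2$, every $F$ in the class satisfies $L(\Pi F)\le\hat L(\Pi F)+\varepsilon_{\rm gen}$. Since $\hat L(\Pi F)\le\hat L(F)$, the first claim of Theorem 6 follows.

For the second claim, if $\hat L^+(\theta)\le1$, we combine the first claim with $L(\Pi F_\theta)\ge L(f^\star)$. Otherwise $\hat L^+(\theta)>1\ge L(f^\star)$. ∎
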